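# The worst-case value of a trainable base point: half a derivative on transversal hypersurfaces, none in high codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric deep network approximates a manifold-valued map $f$ by applying $\operatorname{Exp}_q$ to the output of a ReLU network. Its efficiency depends on the smoothness of $\operatorname{Log}_q\circ f$, and a curvature bound only makes this map Lipschitz. We study how much is gained by choosing the base point $q$. We take the worst case over $d$-dimensional Hadamard manifolds with curvature in $[-\kappa,0]$, and over maps of $n$ variables with two bounded covariant derivatives.

Suppose that $f$ is a hypersurface transversal to the geodesics issuing from a ball. Then $\operatorname{Log}_q\circ f$ is bounded in $H^{3/2}$ on average over that ball, and $O(\varepsilon^{-n/3})$ parameters give $L^2$ error $\varepsilon$. Both exponents are optimal, while a prescribed base point can require order $\varepsilon^{-n/2}$ parameters.

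For $d\ge 2n+1$ the gain disappears. We construct one smooth map and, for each small $\varepsilon$, an almost hyperbolic metric on which order $\varepsilon^{-n/2}$ parameters are necessary at every base point and every depth. The lower bounds concern uniformity over the manifold, and do not exclude faster rates on a fixed smooth manifold.

## 1 Introduction

Covariance matrices and Gaussian approximations of conditional laws are naturally predicted inside manifolds of non-positive curvature. Arabpour, Armstrong, Galimberti, Kratsios and Livieri [1] do so with geometric deep networks (GDNs) $u\mapsto\operatorname{Exp}_q\varphi(u)$. Here $\varphi$ is a ReLU network, and the base point $q$ is a trainable parameter.

Their only quantitative hypothesis on the output manifold is a bound $\kappa$ on its sectional curvatures. For $C^k$ targets they obtain complexity exponents proportional to $1/k$ [1, Section 5.2]. The constant in that estimate contains the $C^k$ norm of $\operatorname{Log}_q\circ f$, which $\kappa$ does not control. Comparison geometry controls only Lipschitz constants, and this gives size $O(\varepsilon^{-n/2})$ for $n$ inputs.

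Can a good choice of $q$ give smooth targets a better rate, with a constant that depends on the manifold only through $\kappa$ and $d$? Table 1 shows that the answer depends on the codimension.

**Table 1.** Worst-case regularity of $\operatorname{Log}_q\circ f$, for $q$ at bounded distance from the target, and worst-case size for $L^2$ error $\varepsilon$.

| Setting | Base point | Best uniform $H^s$ bound | Size |
|---|---|---|---|
| $d=n+1$, transversal | prescribed | $s=1$ | $\Theta(\varepsilon^{-n/2})$ |
| $d=n+1$, transversal | trained | $s=3/2$ | $\Theta(\varepsilon^{-n/3})$ |
| $n+2\le d\le 2n$ | trained | $s=1$ | not determined |
| $d\ge 2n+1$ | trained | $s=1$ | $\Theta(\varepsilon^{-n/2})$ |

The sizes also hold for uniform error, except that the second row is then proved only for $n\le2$. All lower bounds use a $C^\infty$ target that does not depend on $\varepsilon$. Thus no additional smoothness of the target improves the table.

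**Outline.**

1. Section 2 collects the facts that we cite.
2. Section 3 defines the model and the assumptions.
3. Section 4 states the regularity results.
4. Section 5 states the approximation results.

The proofs are in the appendices.

### 1.1 Related Work

GDNs are due to Kratsios and Papon [2]. Error bounds for approximation in a tangent space appear in [1, 7, 8]. Proposition 5 of [7] shows that the amplification of a given error by $\operatorname{Exp}_q$ is sharp, but it does not bound the complexity of an approximant from below. The obstructions in [2, 9] are topological and vanish on Hadamard manifolds. We know of no published size lower bound caused by the exponential layer and valid at every base point.

We use the optimal Euclidean rates of Yarotsky [3] and Siegel [4], and the sign-pattern method of Goldberg and Jerrum [5]. Euclidean lower bounds hide information in the target. Here the target is fixed and the information is hidden in the metric.

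DeTurck and Kazdan [10] showed that normal coordinates lose derivatives. For $C^{1,1}$ metrics they are locally bi-Lipschitz [11]. Our gain rests on the half-derivative smoothing of the X-ray transform. This is classical in Euclidean space [12] and for smooth simple metrics [14], and it is dual to velocity averaging [13]. Injectivity of the transform for simple $C^{1,1}$ metrics is proved in [15]. We need a smoothing estimate that uses no derivative of the curvature, and Lemma A.1 supplies one.

Two known phenomena lie behind the example in higher codimension. The X-ray transform degenerates when restricted to the lines meeting a curve [16]. Also, variable curvature can destroy Euclidean estimates for families of geodesics [17].

## 2 Geometric Background

Let $M$ be a smooth Hadamard manifold of dimension $d\ge2$ with curvature in $[-\kappa,0]$. Write $\rho$ for its distance and $\rho_q=\rho(q,\cdot)$. We use the following standard facts; see, e.g., [18].

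- **(G1)** $\operatorname{Log}_q$ is 1-Lipschitz. On the ball of radius $R$, $\operatorname{Exp}_q$ is Lipschitz with a constant depending only on $\kappa$ and $R$.
- **(G2)** If the curvature lies in $[-b_2^2,-b_1^2]$, then $\operatorname{Hess}\rho_q$ lies between $b_1\coth(b_1\rho_q)$ and $b_2\coth(b_2\rho_q)$ on $(\nabla\rho_q)^\perp$. In particular, it is bounded on $\{\rho_q\ge1\}$.
- **(G3)** The distance to a geodesic line is convex, and so is the norm of a Jacobi field.
- **(G4)** The Liouville measure on the unit tangent bundle factors as $d\gamma\,dt$, where $d\gamma$ is a measure on the space $\mathcal G$ of oriented geodesic lines.

With $\Delta\ge0$ the Laplacian, we set $\|F\|_{H^s(M)}=\|(1+\Delta)^{s/2}F\|_{L^2}$.

The *size* of a feedforward ReLU network is its number of nonzero weights and biases. Its depth and the magnitudes of its weights are unrestricted. We cite three results. In the first two, $g$ is defined on a fixed $n$-dimensional cube.

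- **(N1)** [3, Theorem 2] A Lipschitz $g$ is approximated at size $O(W)$ with uniform error $O(\operatorname{Lip}(g)W^{-2/n})$.
- **(N2)** [4, Theorem 1] Let $s>0$, $2\le p\le\infty$ and $1/2-1/p<s/n$. Then $g\in H^s$ is approximated at size $O(W)$ with $L^p$ error $O(\|g\|_{H^s}W^{-2s/n})$.
- **(N3)** [5, 6] A family of $S\ge\ell$ polynomials of degree at most $b$ in $\ell$ real variables has at most $(8ebS/\ell)^\ell$ sign patterns.

## 3 Problem Setting

Let $Q=[-2,2]^n$ and let $f:Q\to M$ be smooth. Denote by $\operatorname{size}_p(f,\varepsilon;q)$ the least size of a network $\varphi:\mathbb R^n\to T_qM$ with

$$\big\|\rho\big(f,\operatorname{Exp}_q\circ\varphi\big)\big\|_{L^p(Q)}\le\varepsilon .$$

Put $\operatorname{size}_p(f,\varepsilon)=\min_{q\in M}\operatorname{size}_p(f,\varepsilon;q)$. This is the model of [1] with Euclidean inputs. The choice of basis in $T_qM$ affects sizes only by a factor depending on $d$.

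Fix $\Lambda\ge1$.

**Assumption 1 (Regular target).** $|df|\le\Lambda$ and $|\nabla df|\le\Lambda$.

**Assumption 2 (Transversality).** There is a ball $B=B(o,1/\Lambda)$ such that the following holds for all $q\in B$ and $u\in Q$.

1. $1/\Lambda\le\rho_q(f(u))\le\Lambda$.
2. Let $\pi$ be the orthogonal projection onto $(\nabla\rho_q)^\perp$. The image of the unit ball under $\pi\circ df_u$ contains the ball of radius $1/\Lambda$ in that subspace.

Assumption 2 forces $n\ge d-1$. For a suitable $\Lambda$, it holds for small pieces of hypersurfaces and for coordinate charts away from $B$.

**Definition (Test family).** Let $1\le n<d$ and $0<\alpha<1$. A *test family* consists of a smooth embedding $f$ of $Q$ in hyperbolic space $\mathbb H^d$, a point $o$, and smooth metrics $g_\lambda$ indexed by small $\lambda>0$. We require that:

1. each $g_\lambda$ has curvature in $[-1-\alpha,-1+\alpha]$;
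2. each $g_\lambda$ equals the hyperbolic metric outside one fixed compact set disjoint from $f(Q)$;
3. if $d=n+1$, Assumption 2 holds at $o$, with $\Lambda$ independent of $\lambda$.

By the second condition, each covariant derivative of $f$ is bounded independently of $\lambda$. Rescaling places the curvature in $[-\kappa,0]$ for any given $\kappa>0$.

## 4 Regularity of normal coordinates

**Intuitive idea.** The differential of $\operatorname{Log}_q$ depends on the curvature through integrals along geodesics. When $q$ ranges over a ball and the endpoint over a transversal hypersurface, these geodesics fill an open subset of $\mathcal G$. Rapid oscillations of the curvature cancel along most of them.

**Theorem 1 (Half a derivative at a typical base point).** *Under Assumptions 1 and 2,*

$$\frac1{\operatorname{vol}B}\int_B\|\operatorname{Log}_q\circ f\|^2_{H^{3/2}(Q)}\,dq\le C(n,d,\kappa,\Lambda).$$

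In codimension at least two, the cancellation can be prevented. A totally geodesic $n$-plane in $\mathbb H^d$ is the spine of a book whose pages are totally geodesic. Every geodesic approaching the spine stays in one page. A perturbation that oscillates only from page to page therefore acts coherently on all of them. A smooth lens then makes the geodesics from $q$ to different points of the spine use different pages.

**Theorem 2 (Optimality).** *Let $1\le n<d$ and $0<\alpha<1$. In each case below there is a test family such that, for all $s,R>0$, the stated bound holds for small $\lambda$, with $c>0$ independent of $\lambda$ and $q$.*

1. *$\|\operatorname{Log}_q\circ f\|_{H^s(Q)}\ge c\lambda^{3/2-s}$ for every $q\in B(o,R)$.*
2. *If $d\ge n+2$: $\|\operatorname{Log}_q\circ f\|_{H^s(Q)}\ge c\lambda^{1-s}$ for every $q\in B(o,R)$.*
3. *$\|\operatorname{Log}_o\circ f\|_{H^s(Q)}\ge c\lambda^{1-s}$.*

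*Proofs.* See Appendices A and B.

## 5 Approximation by geometric deep networks

**Theorem 3 (Upper bounds).** *Let Assumption 1 hold and let $0<\varepsilon\le1$. With $C=C(n,d,\kappa,\Lambda)$:*

1. *$\operatorname{size}_\infty(f,\varepsilon;q)\le C\varepsilon^{-n/2}$ for every $q$ within distance $\Lambda$ of $f(Q)$.*
2. *If Assumption 2 also holds, then $\operatorname{size}_2(f,\varepsilon)\le C\varepsilon^{-n/3}$. For $n\le2$, the same bound holds for $\operatorname{size}_\infty(f,\varepsilon)$.*

Part 1 is the known Lipschitz rate and is included for comparison.

**Theorem 4 (Lower bounds).** *Let $1\le n<d$ and $0<\alpha<1$. In each case below there are a test family and $c>0$ such that, for every small $\varepsilon$, some metric of the family satisfies the stated bound.*

1. *$\operatorname{size}_1(f,\varepsilon)\ge c\,\varepsilon^{-n/3}$.*
2. *If $d\ge n+2$: $\operatorname{size}_1(f,\varepsilon)\ge c\,\varepsilon^{-\min\{n,\,d-n-1\}/2}$.*
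3. *$\operatorname{size}_1(f,\varepsilon;o)\ge c\,\varepsilon^{-n/2}$.*

*Proofs.* See Appendices A and B.

In parts 1 and 2 the base point ranges over the whole manifold. The four theorems give Table 1 for every $\kappa>0$ and all sufficiently large $\Lambda$.

The sequential model of [1] evaluates one GDN at each time, with its weights and base point generated by a hypernetwork. Theorem 4 applies to the size of that GDN, however its parameters are produced.

## 6 Conclusion

Under a curvature bound alone, the best uniform rate for GDNs on transversal hypersurfaces is that of functions with $3/2$ derivatives. Attaining it requires choosing the base point. When $d\ge2n+1$, the Lipschitz rate cannot be improved uniformly, even for $C^\infty$ targets and the best base point. The smooth rates of [1] must therefore depend on finer information about the metric.

### Future Research

We have not determined the size exponent for $n+2\le d\le2n$. It lies between $\max\{n/3,(d-n-1)/2\}$ and $n/2$. The exponent for uniform approximation of hypersurfaces with $n\ge3$ also remains open.

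## Appendix A. Proofs of Theorems 1 and 3

**Lemma A.1 (X-ray smoothing under a curvature bound).** *For $F\in L^2(M)$,*

$$\int_{\mathcal G}\|F\circ\gamma\|^2_{H^{-1}(\mathbb R)}\,d\gamma\le C(d,\kappa)\,\|F\|^2_{H^{-1/2}(M)}.$$

**Comment.** *Expanding the left side produces the reciprocal of the Jacobian of $\operatorname{Exp}$, which is rough across geodesics. We insert that Jacobian into the quadratic form on each geodesic, where it is regular, so that it cancels.*

*Proof.* By density, assume that $F$ is continuous with compact support.

**Step 1: A coercive form on each geodesic.** Let $A(t,\cdot)$ be the matrix of normal Jacobi fields along $\gamma$, in a parallel frame, with $A(t,t)=0$ and $\partial_{t'}A(t,t)=I$. Put $s=t'-t$ and $j_\gamma(t,t')=\det(A(t,t')/s)$.

The matrix $\partial_tA(t,\cdot)$ solves the Jacobi equation with value $-I$ and derivative $0$ at $t$. Hence, for $|s|\le1$, the matrix $A-sI$ is $O(|s|^3)$, its first derivatives are $O(s^2)$, and its mixed derivative is $O(|s|)$. It follows that

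$$j_\gamma-1=O(s^2),\qquad \partial_tj_\gamma,\ \partial_{t'}j_\gamma=O(|s|),\qquad\partial_t\partial_{t'}j_\gamma=O(1).$$

For $0<\ell\le1$, let $\Psi(s)=(1-|s|/\ell)_+^2$. Its Fourier transform is $4\ell(\ell\xi-\sin\ell\xi)/(\ell\xi)^3$, which is comparable to $\ell/(1+\ell^2\xi^2)$. Write a given $h\in L^2(\mathbb R)$ as $h=(1+\ell\partial)H$. Then

$$\iint\Psi(t'-t)h(t)h(t')\,dt\,dt'\ge c\ell\|H\|_2^2 .$$

The error kernel $e=(j_\gamma-1)\Psi$ is $C^1$, including across the diagonal. The function $(1-\ell\partial_t)(1-\ell\partial_{t'})e$ is $O(\ell^2)$ and is supported in $|s|\le\ell$. Integration by parts and Schur's test bound the quadratic form of $e$ by $C\ell^3\|H\|_2^2$. Fixing $\ell=\ell(d,\kappa)$ small gives

$$\|h\|_{H^{-1}}^2\le C\iint j_\gamma(t,t')\Psi(t'-t)h(t)h(t')\,dt\,dt'.$$

**Step 2: Integration over geodesics.** The volume density in polar coordinates about $\gamma(t)$ is $j_\gamma|s|^{d-1}$. By (G4), the left side of the lemma is therefore at most $C\langle F,\mathcal TF\rangle$, where $\mathcal T$ has kernel $\Psi(\rho)\rho^{1-d}$.

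**Step 3: An operator inequality.** A smooth dyadic partition in $\rho$ gives $\mathcal T=\sum\mathcal T_\lambda$, summed over $\lambda=2^{-i}\ell$ with $i\ge0$. The kernel of $\mathcal T_\lambda$ is a $C^{1,1}$ function of $\rho$ supported in $[\lambda/2,2\lambda]$. Its derivative of order $l\le2$ is $O(\lambda^{1-d-l})$.

On that support $|\Delta\rho|\le C/\lambda$ by (G2), and balls of radius $2\lambda$ have volume $O(\lambda^d)$. Schur's test gives $\|(1+\lambda^2\Delta)\mathcal T_\lambda\|\le C\lambda$. Taking adjoints, we get $\mathcal T_\lambda^2\le C^2\lambda^2(1+\lambda^2\Delta)^{-2}$. Since the square root is operator monotone,

$$\mathcal T\le C\sum_\lambda\lambda(1+\lambda^2\Delta)^{-1}\le C'(1+\Delta)^{-1/2}.\qquad\blacksquare$$

For the rest of this appendix, constants depend only on $n,d,\kappa,\Lambda$. Let $\gamma_{q,u}$ be the oriented line through $q$ and $f(u)$.

**Lemma A.2.** *Under Assumptions 1 and 2, the image of $dq\,du$ on $B\times Q$ under $(q,u)\mapsto\gamma_{q,u}$ is at most $C\,d\gamma$.*

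*Proof.* Fix $q$, and let $\vartheta(u)$ be the unit direction from $q$ to $f(u)$. By Cauchy–Binet, at each $u$ there is a coordinate $(d-1)$-plane on which $|\pi\,df_uh|\ge c|h|$. Partition $Q$ measurably according to this plane, and slice each part by translates of its plane. On a slice, $\vartheta$ has Jacobian at least $c'$ by (G1).

Suppose that $u$ and $u+h$ lie in one slice and have the same image under $\vartheta$. The curve $t\mapsto f(u+th)$ has acceleration at most $\Lambda|h|^2$. By (G3),

$$t\mapsto\operatorname{dist}\big(f(u+th),\gamma_{q,u}\big)+\Lambda|h|^2t^2/2$$

is convex. The distance vanishes at $t=0$ and $t=1$, so $|\pi\,df_uh|\le\Lambda|h|^2/2$. Distinct points of a fibre are thus uniformly separated, and the fibres have bounded cardinality.

The area formula and Fubini's theorem show that $\vartheta_*(du)$ has bounded density on the unit sphere at $q$. Now integrate over $q$ and use (G4). $\blacksquare$

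### Proof of Theorem 1

**Step 1: Scalar curvature components.** Write $g=\operatorname{Log}_q\circ f$ and $c_u(t)=\operatorname{Exp}_q(tg(u))$ for $t\in[0,1]$. All these segments lie in $B_*=B(o,\Lambda+1)$.

Let $E_1,\dots,E_d$ be an orthonormal frame obtained by radial parallel transport from $o$. Along a radial Jacobi field $J$ we have $\nabla_t\nabla_JE_i=\operatorname{Rm}(\partial_t,J)E_i$. With (G3), this gives $|\nabla E_i|\le C$ on $B(o,\Lambda+2)$.

Take a 1-Lipschitz cutoff equal to one on $B_*$ and vanishing outside the larger ball. Multiply the frame components of $\operatorname{Rm}$ by it, and call the results $F_\beta$. Multiply the $E_i$ by it, and call the results $X_i$. Then $\|F_\beta\|_2\le C$.

The fields $X_i$ are bounded and have bounded divergence, so they map $H^1\to L^2$ and $L^2\to H^{-1}$. By interpolation,

$$\|X_iG\|_{H^{-1/2}}\le C\|G\|_{H^{1/2}}.\tag{A.1}$$

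Let $\Pi_u(t)$ be parallel transport from $q$ along $c_u$. The same curvature identity gives $|\nabla_u\Pi_u(t)|\le C$. The Jacobi operator along $c_u$, transported to $T_qM$, therefore has the form

$$R_u(t)=\sum_\beta F_\beta(c_u(t))\,M_\beta(u,t),$$

where the matrices $M_\beta$ are bounded and $C$-Lipschitz in $(u,t)$.

**Step 2: A Wronskian identity.** Let $J_u$ and $L_u$ be the matrix solutions of $y''+R_uy=0$ with

$$J_u(0)=0,\quad J_u(1)=I,\qquad L_u(0)=I,\quad L_u(1)=0.$$

By (G3) they are bounded in $C^1$. We have $dg(u)=J_u'(0)\,\Pi_u(1)^{-1}df_u$, and $\Pi_u(1)^{-1}df_u$ is $C$-Lipschitz in $u$.

Differentiating $L_v^\top J_u'-L_v'^\top J_u$ gives

$$-L_v'(1)^\top-J_u'(0)=\int_0^1L_v^\top(R_v-R_u)J_u\,dt .$$

The case $u=v$ shows that the left side equals $J_v'(0)-J_u'(0)$. The weights in the integral vanish at both endpoints. Hence

$$|dg(u+h)-dg(u)|\le C|h|+C\sum_\beta\sup_w\Big|\int_0^1w\,\big[F_\beta\circ c_{u+h}-F_\beta\circ c_u\big]\,dt\Big|,\tag{A.2}$$

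where $w$ ranges over the 1-Lipschitz functions with $w(0)=w(1)=0$.

**Step 3: Frequency splitting.** Set $\mathcal NG(q,u)=\sup_w|\int_0^1w\,G\circ c_u\,dt|$. This is at most $C\|G\circ\gamma_{q,u}\|_{H^{-1}}$, so Lemmas A.1 and A.2 give

$$\|\mathcal NG\|_{L^2(B\times Q)}\le C\|G\|_{H^{-1/2}}.\tag{A.3}$$

Split $F_\beta=F^{\rm lo}+F^{\rm hi}$ by the spectral projection of $(1+\Delta)^{1/2}$ at level $1/|h|$. The high part contributes at most $\mathcal NF^{\rm hi}(q,u)+\mathcal NF^{\rm hi}(q,u+h)$ to the supremum in (A.2).

For the low part, write

$$F^{\rm lo}\circ c_{u+h}-F^{\rm lo}\circ c_u=\int_0^1\sum_i\langle\partial_sc_{u+sh},E_i\rangle\,(X_iF^{\rm lo})\circ c_{u+sh}\,ds.$$

Since $\partial_sc_{u+sh}$ is a Jacobi field, the coefficients and their $t$-derivatives are $O(|h|)$. This part contributes at most $C|h|\sum_i\int_0^1\mathcal N(X_iF^{\rm lo})(q,u+sh)\,ds$.

Let $\nu$ be the sum of the spectral measures of the $F_\beta$ for $(1+\Delta)^{1/2}$. Its total mass is at most $C$. By (A.1) and (A.3),

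$$\int_B\int_{Q\cap(Q-h)}|dg(u+h)-dg(u)|^2\,du\,dq\le C|h|^2+C\int\min\{\xi^{-1},|h|^2\xi\}\,d\nu(\xi).$$

Integrate against $|h|^{-n-1}dh$ over $|h|\le\operatorname{diam}Q$, using

$$\int_0^\infty\min\{\xi^{-1},r^2\xi\}\,r^{-2}dr=2.$$

This bounds the integral over $B$ of the squared $H^{1/2}$ seminorm of $dg$. Finally, $|g|,|dg|\le\Lambda$ and $\operatorname{vol}B\ge c$. $\blacksquare$

### Proof of Theorem 3

For part 1, apply (N1) to the coordinates of $g=\operatorname{Log}_q\circ f$. For part 2, use Theorem 1 to choose $q$ with $\|g\|_{H^{3/2}}\le C$, and apply (N2) with $s=3/2$. The exponent $p=\infty$ is allowed when $n\le2$.

In both cases, clip each output coordinate to a fixed interval containing the range of the corresponding coordinate of $g$. This changes the size by at most a constant factor and does not increase the error. Then (G1) transfers the error to $M$. $\blacksquare$

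## Appendix B. Proofs of Theorems 2 and 4

### B.1 The construction

We fix constants in the order $T,\tau,Y,a,D,\eta$. The constants $T,Y,D$ are large and $\tau,a,\eta$ are small. Afterwards $\lambda\to0$.

**The target.** Let $g_0$ be the metric of $\mathbb H^d$. Fix a geodesic through $o$, called the *axis*, and a totally geodesic $\mathbb H^{n+1}$ containing it. Let $p^\pm$ be the two points of the axis at distance $Y$ from $o$. Let $P^\pm\subset\mathbb H^{n+1}$ be the $n$-planes perpendicular to the axis at $p^\pm$.

Near $P^+$ we use Fermi coordinates $(r,x,\theta)$:

- $r$ is the distance to $P^+$;
- $x\in\mathbb R^n$ gives normal coordinates, centred at $p^+$, of the foot point;
- $\theta\in\mathbb R^{d-n-1}$ lists the components of the unit normal direction along parallel orthonormal fields $N_l$ perpendicular to $\mathbb H^{n+1}$.

We work on the side facing $o$, where the axis is $\{x=0,\theta=0\}$. The pages $\{\theta=\text{const}\}$ are totally geodesic. Everything defined near $P^+$ is repeated near $P^-$.

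Let $\omega:Q\to S^n\subset T_o\mathbb H^{n+1}$ be an inverse stereographic projection sending $u^\pm=\pm e_1$ to the directions of $p^\pm$. Put $f(u)=\operatorname{Exp}_o(\varrho(u)\omega(u))$, where $\varrho\ge Y$ is smooth and is chosen so that $f(u)\in P^\pm$ near $u^\pm$. After orienting $x$ suitably and reparametrizing $Q$, the point $f(u^\pm+x)$ has coordinate $x$ for $x\in[0,a]^n$.

**The bumps.** Fix a smooth $\chi\ge0$ supported in $\{1\le r\le2,\ |x|,|\theta|\le1/100\}$. Near the axis, let it equal a nonzero function $\chi_0(r)$. Let $\psi$ denote a smooth compactly supported function with $\psi(z)=z_1$ for $|z|_\infty\le1$. Let $\psi_0\ge0$ be smooth, nonzero and supported in $[-1,1]$.

There are three constructions. Each has bumps $V_j$ indexed by integer vectors, an effective dimension $m$, and a deflection scale $\mu$.

| Type | Bumps $V_j$ | $m$ | $\mu$ |
|---|---|---|---|
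| dust | $\eta\lambda^2\chi\,\psi_0(r/\lambda-j_0)\,\psi((x,\theta)/\lambda-j')$ | $n$ | $\lambda^{3/2}$ |
| book ($d\ge n+2$) | $\eta\lambda^2\chi\,\psi(\Phi/\lambda-j)$, with $\Phi=\theta$ | $\min\{n,d-n-1\}$ | $\lambda$ |
| pencil | $\eta\lambda^2\chi\,\psi(\Phi/\lambda-j)$, with $\Phi$ angular coordinates about $o$ | $n$ | $\lambda$ |

For the pencil, $\Phi$ consists of normal coordinates on the unit sphere at $o$, centred on the axis. For the book we add the *lens*

$$U=\tau\,\chi(r-2,x,\theta)\sum_{i\le m}x_i\theta_i .$$

For the other two types, $U=0$.

**The metrics.** Let $\sigma=(\sigma^+,\sigma^-)$ be independent uniform signs attached to the bumps at the two ends. Set

$$V=\sum_j\sigma_jV_j,\qquad g_\sigma=e^{2(U+V)}g_0 .$$

The supports have bounded overlap, so $|\nabla^iV|\le C\eta\lambda^{2-i}$ for $i\le2$. For small $\eta$, the curvature of $g_\sigma$ is $-1+O(\tau)$.

The perturbations lie in a fixed compact subset of the open ball $B(o,Y)$, which $f(Q)$ avoids. If $d=n+1$, then $U=0$ and $g_\sigma\to g_0$ in $C^1$ as $\lambda\to0$. Since $f$ is a radial graph, Assumption 2 then holds uniformly. Thus any choice of signs $\sigma(\lambda)$ gives a test family.

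For dust and book, call $q$ *$+$-admissible* if $\rho(q,p^+)\ge\rho(q,p^-)$ in $g_\sigma$. Define $-$-admissibility symmetrically, so that every point is admissible for some sign. For the pencil, only $q=o$ is admissible.

**Proposition B.1.** *For each type there is $c>0$ such that, for all small $\lambda$, some $\sigma$ has the following property. For every $\pm$-admissible $q$, every $u''\in[0,a]^{n-m}$, and every network $\varphi:\mathbb R^m\to T_qM$ of size at most $c\lambda^{-m/2}$,*

$$\int_{[0,a]^m}\rho\big(f(u^\pm+(u',u'')),\operatorname{Exp}_q\varphi(u')\big)\,du'>c\mu .$$

We treat the sign $+$ throughout.

### B.2 Different target points use different bumps

**Lemma B.2.** *Let $\sigma$ be arbitrary and let $q$ be $+$-admissible. For $u\in u^++[0,a]^n$, let $c_u$ be the $g_\sigma$-geodesic from $f(u)$ to $q$.*

1. *$c_u$ has length at least $Y/2$. Its first $T$ units are within $\tau^2$ of the axis in $C^1$.*
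2. *Let $u,v$ differ only in their first $m$ coordinates, and consider the region $1/2\le r\le5/2$. For dust, $c_u$ and $c_v$ are at distance at least $c|u-v|$ there. For book and pencil, $\Phi=\Theta(u)+O(\eta\lambda)$ along $c_u$ there, for a map $\Theta$ with $|\Theta(u)-\Theta(v)|\ge c|u-v|$.*

*The constants do not depend on $D,\eta,\lambda,\sigma$ or $q$.*

*Proof.* **Step 1: Direction.** The axis is a geodesic of $e^{2U}g_0$, because $U$ and $\nabla U$ vanish on it. The $g_\sigma$-geodesic from $p^+$ to $p^-$ therefore tends to the axis as $\lambda\to0$. So does the one from $p^+$ to $o$, which covers the pencil.

In the other cases, admissibility gives $\rho(q,p^+)\ge\rho(p^+,p^-)/2$. Compare the triangle $qp^+p^-$ with the plane of curvature $-1/4$. The half-angle formula shows that its angle $\angle$ at $p^+$ satisfies

$$\sin(\angle/2)\le e^{-\rho(p^+,p^-)/4}.$$

By (G2), moving the starting point to $f(u)$ changes the direction by $O(a)$. Part 1 follows for large $Y$ and small $a$.

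**Step 2: Dust and pencil.** Suppose that $c_u$ and $c_v$ come within distance $b$ in the region. Both are flow lines of $-\nabla\rho_q$, which is Lipschitz there by (G2). Hence $f(v)$ is within $Cb$ of the line $c_u$. That line is almost perpendicular to $P^+$, so $|u-v|\le Cb$. This proves the claim for dust.

For the pencil, a geodesic from $o$ is radial until it meets the bumps, and then deviates by $O(\eta\lambda)$. We may take $\Theta(u)=\Phi(f(u))$.

**Step 3: The lens.** For the book, $c_u$ starts in a page $\theta=\Theta(u)$ and deviates from it by $O(\eta\lambda)$ before $r=5/2$. Writing $\nu=-\nabla\rho_q(f(u))$, we have

$$\Theta_l(u)=\langle\nu,N_l\rangle/|\nu^\perp|,$$

where $\nu^\perp$ is the component normal to $P^+$.

Along $c_u$, write $\operatorname{Hess}\rho_q=I+Z$ on the normal space. Let $\mathcal K$ be minus the Jacobi curvature operator. In the direction away from $q$, the Riccati equation reads

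$$Z'+2Z=\mathcal K-I-Z^2 .$$

For large $Y$, (G2) gives $Z=O(\tau)$ within distance $T$ of $f(u)$.

On the axis of $e^{2U}g_0$ we have

$$\mathcal K-I=\operatorname{Hess}U=\frac{\tau\chi_0(r-2)}{\cosh r\,\sinh r}\,S .$$

Here $S$ exchanges the $i$-th unit $x$-direction with the $i$-th unit $\theta$-direction for $i\le m$, and vanishes on their complement. By part 1, and for small $\eta$, the same formula holds on the first $T$ units of $c_u$ up to $O(\tau^2)$. Integrating the Riccati equation gives

$$Z(f(u))=c_*\tau S+O(\tau^2+\tau e^{-2T}),\qquad c_*=\int\frac{e^{-2r}\chi_0(r-2)}{\cosh r\,\sinh r}\,dr>0 .$$

The $N_l$ are parallel along $P^+$, and $\nu$ is within $\tau^2$ of the direction of the axis. Consequently

$$\partial_{x_i}\Theta_l=-c_*\tau\,\delta_{il}+O(\tau^2+\tau e^{-2T})\qquad(i,l\le m).$$

For large $T$ and small $\tau$, this matrix is within $c_*\tau/2$ of $-c_*\tau I$. Integrating along the segment from $u$ to $v$ proves part 2. $\blacksquare$

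### B.3 Random bumps deflect a geodesic

Let $\mathcal S$ be the $g_0$-sphere of radius $5/2$ about $p^+$. It encloses the bumps at this end, and the lens lies outside it.

**Lemma B.3.** *Let $\gamma:[0,3]\to\mathbb H^d$ be a unit-speed $g_0$-geodesic that starts on $\mathcal S$, points inward, and is within $O(\tau^2)$ of the axis in $C^1$. For book and pencil, assume that $\Phi$ varies by at most $\lambda/2$ along $\gamma$ in $\operatorname{supp}\chi$. Let $\gamma^\sigma$ be the $g_\sigma$-geodesic with the same initial point and direction.*

*Then $\gamma^\sigma$ stays within $C\eta\lambda\le\lambda$ of $\gamma$. For every point $p$ within $\lambda$ of $\gamma([9/4,11/4])$,*

$$\mathbb P\big[\operatorname{dist}(p,\gamma^\sigma)\ge c_1\eta\mu\big]\ge1/16,$$

*where $c_1\in(0,1)$ does not depend on $\eta$ or $\lambda$.*

*Proof.* **Step 1: Linearization.** In Fermi coordinates $(s,y)$ about $\gamma$, the curve $\gamma^\sigma$ is a graph with $y(0)=y'(0)=0$. Its $g_0$-curvature vector is the normal part of $\nabla V$. Gronwall's inequality gives $|y|+|y'|\le C\eta\lambda$, and then

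$$y''=y+\partial_yV(s,0)+O\big(\eta(|y|+|y'|)\big).$$

Put $G(s)=\int_0^s\partial_yV(t,0)\,dt$. Variation of constants and an integration by parts give $\int_0^3(|y|+|y'|)\le C\int_0^3|G|$ for small $\eta$.

Let $s_0$ be the $s$-coordinate of $p$, and let $e$ be a parallel unit normal field. Then

$$\langle y(s_0),e\rangle=\sum_j\sigma_ja_j+O\Big(\eta\int_0^3|G|\Big),\qquad a_j=\int_0^{s_0}\sinh(s_0-t)\,\partial_eV_j(t,0)\,dt .$$

**Step 2: Variances.** For dust, $\gamma$ meets $O(1/\lambda)$ bumps, and each has $\int_\gamma|\nabla V_j|\le C\eta\lambda^2$. For book and pencil, it meets $O(1)$ bumps, and each has $\int_\gamma|\nabla V_j|\le C\eta\lambda$. In all cases $\mathbb E|G(s)|^2\le C\eta^2\mu^2$.

For book and pencil, take $e$ close to the direction of $\nabla\Phi_1$, which is parallel along the axis. Some $j$ satisfies $|\Phi/\lambda-j|_\infty\le1$ throughout the crossing. For this $j$,

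$$\partial_eV_j=\eta\lambda\chi_0\,\partial_e\Phi_1+O(\eta\lambda^2),$$

so $a_j\ge c\eta\lambda$.

For dust, take $e$ close to the direction of $\nabla x_1$. There are at least $c/\lambda$ indices $j_0$ with $\chi_0(\lambda j_0)\ge c$. For each of them, choose $j'$ nearest to $(x,\theta)/\lambda$ at the point of $\gamma$ where $r=\lambda j_0$. The slope of $\gamma$ is small, so $|(x,\theta)/\lambda-j'|_\infty\le1$ while $|r/\lambda-j_0|\le1$. On that stretch,

$$\partial_eV_j=\eta\lambda\big(\chi_0\psi_0\,\partial_ex_1+O(\tau^2)+O(\lambda)\big),$$

so $a_j\ge c\eta\lambda^2$.

In all cases, $v^2:=\sum a_j^2\ge c\eta^2\mu^2$.

**Step 3: Anti-concentration.** The fourth moment of $\sum\sigma_ja_j$ is at most $3v^4$. By the Paley–Zygmund inequality and symmetry, the sum is at least $v/2$ with probability at least $3/32$. By Chebyshev's inequality, the error term exceeds $v/4$ with probability $O(\eta^2)\le1/32$.

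Thus each of the events $\pm\langle y(s_0),e\rangle\ge v/4$ has probability at least $1/16$. Choose the sign opposite to the $e$-coordinate of $p$. Since the graph has small slope, its distance from $p$ is then at least $v/8$. $\blacksquare$

### B.4 Proof of Proposition B.1

Put $L=\lfloor a/(D\lambda)\rfloor$, $N=L^m\asymp\lambda^{-m}$ and $\delta=\lambda^2$. Suppose that a $+$-admissible $q$, a slice $u''$ and a network $\varphi$ of size at most $W=\lfloor c\lambda^{-m/2}\rfloor$ violate the conclusion for $\sigma$. We show that this has probability less than $1/2$.

**Step 1: Sampling.** For $z\in[0,D\lambda]^m$ and $i\in\{0,\dots,L-1\}^m$, put

$$u_i=u^++(z+D\lambda i,u''),\qquad v_i=\varphi(z+D\lambda i).$$

Fix $\beta\in(0,1/2)$ so small that at most $e^{N/200}$ index sets omit at most $\beta N$ indices. Average over $z$ and apply Markov's inequality. For small $c$, we obtain a shift $z$ and an index set $I$ with $|I|\ge(1-\beta)N$ such that

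$$\rho\big(f(u_i),\operatorname{Exp}_qv_i\big)\le c_1\eta\mu/4\qquad(i\in I).\tag{B.1}$$

**Step 2: Coding all base points and networks.** Use the Klein model, in which $g_0$-geodesics are straight. Let $\mathcal B$ be the closed $g_0$-ball of radius $Y+10$ about $o$. Let $\zeta(q,v)$ consist of the first point of the half-line $q+\mathbb R_{\ge0}v$ in $\mathcal B$, when there is one, and the direction $v/|v|$. For every $\sigma$, the $g_\sigma$-ray with initial data $(q,v)$ passes through this state.

The *code* of a violation consists of:

- the set $I$;
- the grid cube of side $\delta$ containing $(z,u'')$;
- the grid cubes of side $\delta$ containing $\zeta(q,v_i)$, for $i\in I$.

By Tarski–Seidenberg, membership of $\zeta(q,v)$ in a given cube is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in $(q,v)$. There are $O(\delta^{-2d})$ such cubes.

There are $W^{O(W)}$ architectures of size at most $W$, and each has at most $2^W$ activation patterns. Fix an architecture. For each pattern and each $i$, the preactivations and outputs are polynomials of degree $O(W)$ in the weights and $z$. The cubes of all the $\zeta(q,v_i)$ are therefore determined by the signs of $2^{O(W)}\lambda^{-O(1)}$ polynomials of degree $O(W)$. Their variables are the weights, $z$ and $q$.

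By (N3), the number of codes is at most

$$e^{N/200}\exp\big(CW(W+\log(1/\lambda))\big)\le e^{N/100},$$

once $c$ and $\lambda$ are small. This list of codes does not depend on $\sigma$.

**Step 3: Each code is unlikely.** Fix $\sigma^-$ and a code that occurs for some $\sigma^+$. Choose one such violation as a witness. For $i\in I$, let $\xi_i$ be the state in which the witness's $i$-th ray first meets $\mathcal S$. Let $\gamma_i$ be the $g_0$-geodesic starting from $\xi_i$, and let $p_i$ be the witness's point $f(u_i)$.

By (B.1) and (G2), the witness's ray is within $O(\eta\lambda)$ of $c_{u_i}$ inside $\mathcal S$, in $C^1$. By Gronwall's inequality, so is $\gamma_i$. Lemma B.2 now has two consequences. First, each pair $(\gamma_i,p_i)$ satisfies the hypotheses of Lemma B.3. Second, for large $D$, no bump comes within $\lambda$ of two different $\gamma_i$.

The geodesics $\gamma_i^\sigma$ thus depend on disjoint sets of signs. The events

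$$\mathcal E_i=\{\operatorname{dist}(p_i,\gamma_i^\sigma)\ge c_1\eta\mu\},\qquad i\in I,$$

are independent, and each has probability at least $1/16$.

Now consider any violation with the same $\sigma^-$ and the same code. Its $i$-th entry state is within $O(\delta)$ of the witness's. Until they meet $\mathcal S$, the two rays are geodesics of the same metric, whose $C^2$ norm on $\mathcal B$ is bounded. They travel for a bounded time and cross $\mathcal S$ transversally. The new ray therefore crosses $\mathcal S$ within $O(\delta)$ of $\xi_i$, and then stays within $O(\delta)$ of $\gamma_i^\sigma$.

Its target point is within $O(\delta)$ of $p_i$, and $\delta=o(\mu)$. By (B.1), none of the $\mathcal E_i$ occurs. Conditionally on $\sigma^-$, the code therefore occurs with probability at most $(15/16)^{N/2}\le e^{-N/32}$.

**Step 4: Union bound.** A violation at the $+$ end has probability at most $e^{N/100-N/32}<1/2$. The same holds at the $-$ end, so some $\sigma$ has no violation. $\blacksquare$

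### B.5 Proofs of the theorems

Use dust, book and pencil for parts 1, 2 and 3 respectively, with the signs given by Proposition B.1.

**Proof of Theorem 4.** Translating the input of a network and restricting it to a slice at most doubles its size. By Fubini's theorem, at any admissible base point, every network of size at most $c\lambda^{-m/2}/2$ has $L^1(Q)$ error greater than $ca^{n-m}\mu$.

Choose $\lambda$ so that this number equals $\varepsilon$. For dust, $\lambda\asymp\varepsilon^{2/3}$, and the size is at least of order $\varepsilon^{-n/3}$. For book and pencil, $\lambda\asymp\varepsilon$, and the size is at least of order $\varepsilon^{-m/2}$. $\blacksquare$

**Proof of Theorem 2.** Let $q\in B(o,R)$ be admissible, and put $A=\|\operatorname{Log}_q\circ f\|_{H^s(Q)}$. Extend this map to $\mathbb R^n$ and use Plancherel's theorem. This gives a slice $u''\in[0,a]^{n-m}$ on which its $H^s$ norm is at most $CA$.

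Apply (N2) on that slice with $p=2$, and clip the output as in the proof of Theorem 3. We obtain a network of size at most $c\lambda^{-m/2}$ whose error in $M$ is at most $C_{s,R}A\lambda^s$. Proposition B.1 forces $A\ge c_{s,R}\,\mu\lambda^{-s}$. $\blacksquare$
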